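\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Ea}{\mathrm{Err}^{\mathrm{any}}}
\newcommand{\Ev}{\mathrm{Err}^{\mathrm{volt}}}

\begin{document}
\title{A Sharp Trade-off between Voltmeters and Arbitrary Sensors for Joint
Optimization-Estimation in Meshed Networks with Bounded Injection Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
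Joint optimal power flow and state estimation schemes regulate the voltages of a
whole network from forecasts and a few voltmeters. This paper determines how much
accuracy can be lost by using voltmeters instead of the best conceivable sensors.
We consider single-phase networks of any size and topology. The forecast error of
each injection has a known positive bound, and the unpredicted effect of losses
and unequal $r/x$ ratios at each bus is at most half of that bound. For $k\ge3$
and every $\lambda$ above an absolute constant, we prove that $\lambda k$
voltmeters and a linear estimator recover all voltages with a worst-case error at
most $O(1+\ln k/\ln(\lambda\ln k))$ times that of any $k$ fixed continuous scalar
sensors with any estimator. Explicit networks under the linear power flow model
attain this factor for all such $k$ and $\lambda$. In particular, a constant
factor more voltmeters lose $\Theta(\ln k/\ln\ln k)$ in the worst case. The
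estimator amplifies meter noise by at most $8$. Under bounded noise and drift, it
yields an online dispatch that keeps all buses within limits whenever the
tightened dispatch problem is feasible. All constants are independent of the
network, but they are large.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eal-time} control of distributed energy resources (DERs) must
keep every bus voltage within limits, although only a few voltages are reported
in real time. Feedback methods for optimal power flow (OPF) were developed with a
measurement of each constrained voltage \cite{pursuit}. Later work placed a state
estimator (SE) in the loop \cite{closing}. Guo \emph{et al.} \cite{guo} run OPF
and SE on one time scale, using pseudo-measurements of the injections and a few
voltmeters (three on a 37-node feeder). They treat the estimation error as given
and leave the deployment of the sensors open.

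That error sets the safety margin of the dispatch, so the architecture rests on
a premise: a few well-placed voltmeters reveal nearly as much as any other
instrumentation of similar size. The premise is not obvious. An operator could
instead measure phasors, line flows or the aggregate power of groups of
customers, and a single such reading can summarize many buses.

Existing placement methods optimize over a given list of candidate sensors.
Bounds for phasor measurement placement under Gaussian pseudo-measurements are
compared in \cite{pmu}. For bounded injections, which allow arbitrary
correlations and support hard guarantees, \cite{buason,zhang} select voltmeters
by bilevel optimization. These works do not compare voltmeters with arbitrary
sensors. Approximation theory does make this comparison in the maximum norm.
Relative to $k$ optimal linear measurements, $2k$ point values lose a factor
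$O(\sqrt k)$, which is sharp for general function classes \cite{kpuu}, and $9^k$
point values lose a constant factor \cite{kkt}. If the uncertainty set is an
ellipsoid, $2k$ point values lose only a factor $2$ \cite{nu}. Bus-wise bounds,
however, define a box, and replacing it by an ellipsoid can cost a factor
$\sqrt N$ on $N$ buses.

We settle the comparison for bus-wise bounds, up to absolute constants, under a
bound on the unpredicted losses and $r/x$ mismatch (Assumption~\ref{ass:plant}).
The contributions are threefold.
\begin{itemize}
\item[1)] \textit{\underline{Near-Optimality of Voltmeters:}} On every topology,
and for $\lambda$ above an absolute constant, $\lambda k$ voltmeters match any $k$
fixed continuous sensors up to a factor of order
$1+\ln k/\ln(\lambda\ln k)$. For network voltages, this replaces the factor
$\sqrt k$ in \cite{kpuu} by $\ln k/\ln\ln k$ at constant oversampling, and the
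$9^k$ samples in \cite{kkt} by $k^{1+\epsilon}$ for any fixed $\epsilon>0$. The
benchmark also includes nonlinear sensors. The main tool is a new hitting-time
theorem for Markov chains.
\item[2)] \textit{\underline{Sharpness:}} For every such $k$ and $\lambda$, an
explicit network attains this factor under the linear model. Hence the
constant-factor result of \cite{nu} does not extend to bus-wise bounds.
\item[3)] \textit{\underline{Online Implementation:}} The estimator needs one
matrix-vector product per dispatch step. Apart from terms for meter noise and
drift, the resulting safety margin is within the same factor of a margin that no
deterministic controller with $k$ fixed sensors can avoid in the linear model.
\end{itemize}
Section~\ref{sec:model} sets up the problem and states the main theorem.
Section~\ref{sec:place} constructs the placement, the estimator and the online
algorithm. Section~\ref{sec:worst} gives the extremal networks, and
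Section~\ref{sec:concl} closes with open questions.

\textit{Notation}. For vectors, $\|\cdot\|$ is the maximum norm. For matrices, it
is the largest absolute row sum. The restriction of $\bv$ to a set $\cS$ is
$\bv_\cS$, and $[x]_+:=\max\{x,0\}$. Measures on finite sets are row vectors,
functions are column vectors, and inequalities hold entrywise. The letters $C,c$
and the symbol $O(\cdot)$ involve only positive absolute constants, which may
change from line to line.

\section{Modelling and Problem Setup}\label{sec:model}
\subsection{Network Modelling}
Let the buses $\cN_0=\{0\}\cup\cN$, with $\cN=\{1,\dots,N\}$, form a connected
graph that may contain loops. Bus $0$ is the substation, with fixed voltage $V_0$.
Write $v_i:=(|V_i|^2-|V_0|^2)/2$, and let $s_i$ be the complex injection at bus
$i$. Line $(i,l)$ has impedance $z_{il}$, current $I_{il}$ and sending-end power
$s_{il}=V_i\bar I_{il}$. With $\omega_{il}:=\bar z_{il}/|z_{il}|$, Ohm's law gives
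\[
\frac{v_i-v_l}{|z_{il}|}=\mathrm{Re}(\omega_{il}s_{il})-\tfrac12|z_{il}||I_{il}|^2 .
\]
Let $\bA$ be the Laplacian with weights $1/|z_{il}|$, with row and column $0$
removed. Fix a complex number $\omega_i$ of modulus one at each bus. Summing over
the neighbors $l$ of $i$ gives the exact AC identity
\begin{align}
(\bA\bv)_i&=\mathrm{Re}(\omega_i s_i)+\psi_i,\label{eq:ac}\\
\psi_i&:=\sum_l\Big(\mathrm{Re}\big((\omega_{il}-\omega_i)s_{il}\big)
-\tfrac12|z_{il}||I_{il}|^2\Big).\nonumber
\end{align}
If all lines have the same $r/x$ ratio, we take $\omega_i=\omega_{il}$, and then
$\psi_i$ contains only losses. Dropping them gives a Laplacian model of the kind
used in \cite{bz}, which on a tree is the linearized DistFlow model \cite{baran}.

The operator has pseudo-measurements $\hat s_i$ and a forecast $\hat\psi_i$,
possibly zero. Substituting them into \eqref{eq:ac} gives a voltage forecast
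$\bar\bv$. The errors $d_i:=\omega_i(s_i-\hat s_i)$ range over
\[
\mathcal D:=\{\bd\in\mathbb C^N:|d_i|\le w_i\ \ \forall i\in\cN\}.
\]
With $\bm\xi:=\bm\psi-\hat{\bm\psi}$, the residual $\be:=\bv-\bar\bv$ satisfies
\begin{equation}\label{eq:plant}
\bA\be(\bd)=\mathrm{Re}\,\bd+\bm\xi(\bd).
\end{equation}

\begin{assumption}\label{ass:plant}
All $w_i$ are positive. The map $\bm\xi$ is defined and continuous on
$\mathcal D$, and $|\xi_i(\bd)|\le w_i/2$ for all $i$ and $\bd$.
\end{assumption}
\noindent The assumption holds in the \emph{linear model} $\bm\xi=0$. In the AC
model, it requires injection uncertainty to dominate the unpredicted losses and
$r/x$ mismatch at every bus. This is a real restriction, for example at
zero-injection buses or where large flows cross lines of different ratios. Nothing
is assumed about degrees, impedance magnitudes or the spread of the $w_i$. Putting
$\bQ:=\mathrm{diag}(\mathbf w)^{-1}\bA$, we have $\|\bQ\be(\bd)\|\le3/2$.

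\subsection{Voltmeters and Arbitrary Sensors}
A system of $k$ \emph{arbitrary sensors} is a continuous map
$\mathbf h:\mathcal D\to\mathbb R^k$. This covers noiseless readings of phasors,
flows and aggregate powers, each real channel counting as one sensor. The sensors
are fixed, that is, they are not chosen in response to earlier readings. Their
worst-case error under the best estimator $\Psi$ is
\[
\mathrm{Err}(\mathbf h):=\inf_{\Psi}\sup_{\bd\in\mathcal D}
\|\be(\bd)-\Psi(\mathbf h(\bd))\| .
\]
Let $\Ea_k$ be the infimum of $\mathrm{Err}(\mathbf h)$ over all such systems.
Voltmeters at the buses $\cS$ correspond to $\mathbf h=\be_\cS$. Let $\Ev_n$ be
their least error subject to $|\cS|\le n$. Finally, define
\[
\Gamma(k,\lambda):=1+\frac{\ln k}{\ln(\lambda\ln k)} .
\]

\begin{theorem}[Voltmeters versus Arbitrary Sensors]\label{thm:main}
There are absolute constants $\lambda_0,C,c>0$ such that the following holds for
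all integers $k\ge3$ and all $\lambda\ge\lambda_0$.

(i) For every network and every $\mathbf w>0$, there are a set $\cS\subseteq\cN$
with $|\cS|\le\lambda k$ and a matrix $\bM$ with $\|\bM\|\le8$ such that, for
every $\bm\xi$ satisfying Assumption~\ref{ass:plant},
\[
\sup_{\bd\in\mathcal D}\|\be(\bd)-\bM\be_\cS(\bd)\|\le C\,\Gamma(k,\lambda)\,\Ea_k .
\]

(ii) There is a network with all $w_i=1$ for which, in the linear model,
\[
\Ev_{\lambda k}\ge c\,\Gamma(k,\lambda)\,\Ea_k>0 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:est} for (i) and Appendix~\ref{app:lower} for (ii).
\end{proof}
\noindent For constant $\lambda$, the worst-case loss is thus of exact order
$\ln k/\ln\ln k$. For $\lambda=k^\epsilon\ge\lambda_0$, it is $O(1+1/\epsilon)$.
Conversely, a loss bounded by $R$ on all networks requires
$\lambda\ln k\ge k^{c/R}$.

\section{Voltmeter Placement and Its Online Implementation}\label{sec:place}
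If $k\ge N$, we meter every bus. From now on, let $3\le k<N$.

\subsection{Limits of Arbitrary Sensors}
We compare both kinds of sensors with the Bernstein width
\[
b_k:=\max_{\dim U=k+1}\ \min_{\bv\in U\setminus\{0\}}\frac{\|\bv\|}{\|\bQ\bv\|}>0,
\]
where $U$ ranges over subspaces of $\mathbb R^N$. The next lemma adapts the
antipodal argument of \cite{dhm} to \eqref{eq:plant}.

\begin{lemma}\label{lem:bu}
Under Assumption~\ref{ass:plant}, for every system $\mathbf h$ of $k$ sensors
there is $\bd\in\mathcal D$ with $\mathbf h(\bd)=\mathbf h(-\bd)$ and
$\|\be(\bd)-\be(-\bd)\|\ge b_k$. In the linear model, the bound is $2b_k$. In
particular, $\Ea_k\ge b_k/2$.
\end{lemma}
\begin{proof}
Let $U$ attain $b_k$, and let $\Pi:\mathbb R^N\to\mathbb R^{N-k-1}$ be linear with
kernel $U$. The real vectors with $\max_i|d_i|/w_i=1$ form a centrally symmetric
$(N-1)$-sphere. On it, $\bd\mapsto(\mathbf h(\bd),\Pi\be(\bd))\in\mathbb R^{N-1}$
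is continuous. By the Borsuk--Ulam theorem, this map takes equal values at some
pair $\pm\bd$. Then $\bv:=\be(\bd)-\be(-\bd)$ lies in $U$. By \eqref{eq:plant},
$\|\bQ\bv\|\ge1$, and $\|\bQ\bv\|=2$ in the linear model.
\end{proof}

\subsection{Reduction to a Markov Chain}
The width $b_k$ also has a constructive consequence. Up to an error $O(b_k)$,
every residual equals a local average of itself, and all the averaging weights lie
below a single measure of total mass $O(k)$.

\begin{lemma}\label{lem:dom}
There are a stochastic matrix $K$ and a measure $\mu$ on $\Omega:=\cN_0$ such that
\begin{equation}\label{eq:dom}
K(x,\cdot)\le\mu\quad\forall x\in\Omega,\qquad \mu K\le2\mu,
\end{equation}
$\mu(\Omega)\le64k$, and, for every $\bv\in\mathbb R^N$ extended by $v_0=0$,
\begin{equation}\label{eq:harm}
\|\bv-K\bv\|\le64\,b_k\|\bQ\bv\| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dom}.
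\end{proof}

\subsection{Placement Analysis}
In this subsection, $K$ is any stochastic matrix on a finite set $\Omega$,
reversible or not. Let $(X_n)_{n\ge0}$ be its Markov chain, and let
$T_Z:=\min\{n\ge0:X_n\in Z\}$.

\begin{definition}[Adjacent Sets]
A set $Z\subseteq\Omega$ is \emph{adjacent} to $\cS$ if $K(s,Z)\ge1/4$ for all
$s\in\cS$. We write $\mathsf T(\cS)$ for the maximum of $\E_xT_Z$ over all
$x\in\Omega$ and all $Z$ adjacent to $\cS$.
\end{definition}
\noindent If a large residual vanishes at the voltmeters, the buses where it is
well below its maximum form an adjacent set. We therefore want $\mathsf T(\cS)$ to
be small. The chain need not reach $\cS$ itself, which could take far longer.

A \emph{$\Lambda$-sample from $\mu$} contains each $y\in\Omega$ independently with
probability $q_y:=\min\{1,\Lambda\mu(y)\}$. For a horizon $J\ge2$, let $\zeta$ be
geometric on $\{1,2,\dots\}$ with mean $J$, independent of the chain, and put
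\[
G_J:=\frac1J\sum_{n\ge0}(1-1/J)^nK^n .
\]
If $X_0$ has law $\pi$, then $X_{\zeta-1}$ has law $\pi G_J$. We say that $\cS$
\emph{covers} $(\pi,J)$ if $\Pr_\pi\{T_Z<\zeta\}\ge2^{-11}$ for every $Z$ adjacent
to $\cS$. Fix the constants
\[
a:=256,\qquad \delta:=1/(2a^2),\qquad \Lambda_0:=a2^{2a+13}.
\]

\begin{lemma}\label{lem:cover}
Let $(K,\mu)$ satisfy \eqref{eq:dom}, let $\pi$ be a probability distribution, and
put $\rho:=\pi G_J$. Suppose that, for some $0<\alpha\le1$ and $H\ge0$,
\begin{equation}\label{eq:window}
\rho\le\alpha\mu,\qquad \rho\{y:\rho(y)<2^{-H}\mu(y)\}\le\delta .
\end{equation}
If $\Lambda\ge\Lambda_0(1+2^{aH/J}/J)$, then a $\Lambda$-sample from $\mu$ covers
$(\pi,J)$ with probability at least $1-\exp(-2^{-14}\Lambda/\alpha)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}
\noindent The idea is as follows. Along the chain, the density $\rho/\mu$ has room
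to fall by only a factor $2^H$ in about $J$ steps. A typical step therefore
spreads the walk by a factor $2^{O(1+H/J)}$, and a sample of that intensity can
reproduce the step. This is a form of soft covering \cite{hv}. The factor $1/J$ is
gained by sharing the task among all $J$ steps, and it produces the $\ln\ln k$ in
Theorem~\ref{thm:main}.

\begin{theorem}[Hitting Time]\label{thm:hit}
Let $(K,\mu)$ satisfy \eqref{eq:dom} with $\mu(\Omega)\le64k$, where $k\ge3$. For
every $\lambda\ge\lambda_0$, there is a set $\cS$ with
\[
|\cS|\le\lambda k,\qquad \mathsf T(\cS)\le C\,\Gamma(k,\lambda).
\]
If $\lambda\ge C\ln k$, a $(\lambda/256)$-sample from $\mu$ has both properties
with probability at least $1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hit}.
\end{proof}

\subsection{Estimation Error Analysis}\label{sec:est}
Apply Theorem~\ref{thm:hit} to the chain of Lemma~\ref{lem:dom}. If $\cS$ contains
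bus $0$, no meter is needed there, because $v_0=0$. Put
\[
\varepsilon:=64\,b_k\,(8+2\mathsf T(\cS))\le C\,\Gamma(k,\lambda)\,b_k .
\]

\begin{lemma}\label{lem:est}
There is a matrix $\bM$ with $\|\bM\|\le8$ such that
$\|\bv-\bM\bv_\cS\|\le\varepsilon\|\bQ\bv\|$ for all $\bv\in\mathbb R^N$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:samp}
\|\bv\|\le8\|\bv_\cS\|+\varepsilon\|\bQ\bv\| .
\end{equation}
Let $\kappa:=\|\bv-K\bv\|$. Changing the sign of $\bv$ if necessary, let
$V:=\|\bv\|=v_x$. If $V\le8(\|\bv_\cS\|+\kappa)$, then \eqref{eq:samp} follows
from \eqref{eq:harm}. Otherwise, put $Z:=\{y:v_y\le V/2\}$. For $s\in\cS$,
\[
\frac V8>(K\bv)_s\ge\frac V2\big(1-K(s,Z)\big)-VK(s,Z),
\]
so $Z$ is adjacent to $\cS$. The process $v_{X_n}+n\kappa$ is a submartingale with
bounded increments. Stopping it at $T_Z$ gives $V\le V/2+\kappa\mathsf T(\cS)$,
and \eqref{eq:samp} follows again.

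By \eqref{eq:samp}, the functional $(\bv_\cS,\bQ\bv)\mapsto v_i$ has norm at most
one with respect to the norm $8\|\cdot\|+\varepsilon\|\cdot\|$ on pairs. By the
Hahn--Banach theorem, $v_i=\mathbf m_i^\top\bv_\cS+\mathbf r_i^\top\bQ\bv$ for
some vectors with $\|\mathbf m_i\|_1\le8$ and $\|\mathbf r_i\|_1\le\varepsilon$.
Take the $\mathbf m_i^\top$ as the rows of $\bM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\|\bQ\be\|\le3/2$, Lemmas~\ref{lem:est} and~\ref{lem:bu} give
$\|\be-\bM\be_\cS\|\le3\varepsilon/2\le C\,\Gamma(k,\lambda)\,\Ea_k$. The set $\cS$
and the matrix $\bM$ depend only on $\bQ$, $k$ and $\lambda$.
\end{proof}

\begin{remark}[Computation]
The construction of $K$ and $\mu$ in Appendix~\ref{app:dom} uses only matrix
inversions and a greedy loop. For $\lambda\ge C\ln k$, the placement is then one
random draw. Given any $\cS$, one linear program per bus minimizes
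$\|\mathbf r_i\|_1$ subject to $\|\mathbf m_i\|_1\le8$. This yields $\bM$ and the
smallest valid $\varepsilon$, which can be used below. For smaller $\lambda$, we
claim only the existence of the placement.
\end{remark}

\subsection{Online Joint OPF-SE Algorithm}
As in \cite{guo}, let the DER set-points $\bu_t$ lie in a convex compact set
$\mathcal X_t$ and incur a cost $C^{\mathrm{OPF}}_t(\bu_t)$. The forecast
$\bar\bv_t(\bu)$ is affine in $\bu$. The true voltages are
$\bv_t=\bar\bv_t(\bu_t)+\be_t$, and the meters report
$\mathbf y_t=(\bv_t)_\cS+\mathbf n_t$.

\begin{assumption}\label{ass:online}
For all $t$, we have $\|\bQ\be_t\|\le3/2$, $\|\mathbf n_t\|\le\eta$ and
$\|\be_{t+1}-\be_t\|\le\sigma$.
\end{assumption}
\noindent The first bound follows from Assumption~\ref{ass:plant}. The drift
$\sigma$ must include any change of $\bm\xi$ caused by the dispatch. Define the
margin $\Delta:=3\varepsilon/2+8\eta+\sigma$ and the tightened feasible set
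\begin{multline*}
\mathcal U_t(\be,\Delta):=\{\bu\in\mathcal X_t:\\
\bv^{\min}+\Delta\mathbf 1\le\bar\bv_t(\bu)+\be\le\bv^{\max}-\Delta\mathbf 1\}.
\end{multline*}

\begin{algorithm}
\caption{(Joint OPF-SE with Near-Optimal Sensing)}\label{alg}
\begin{algorithmic}[1]
\Require [S0] The placement $\cS$, the matrix $\bM$ and the margin $\Delta$.
\For{$t=0,1,\dots$}
\State [S1] Read the voltmeters $\mathbf y_t$.
\State [S2] Estimate $\hat\be_t=\bM\big(\mathbf y_t-\bar\bv_t(\bu_t)_\cS\big)$.
\State [S3] Dispatch a point $\bu_{t+1}\in\mathcal U_{t+1}(\hat\be_t,\Delta)$,
for example by one projected gradient step.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Safety Margin]\label{thm:online}
(i) Under Assumption~\ref{ass:online}, whenever the set in [S3] is nonempty,
Algorithm~\ref{alg} satisfies the voltage limits at every bus at time $t+1$. Its
margin obeys $\Delta\le C\,\Gamma(k,\lambda)\,b_k+8\eta+\sigma$. If [S3] minimizes
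the cost, then $C^{\mathrm{OPF}}_{t+1}(\bu_{t+1})$ is at most the infimum of the
cost over $\mathcal U_{t+1}(\be_{t+1},2\Delta)$.

(ii) Consider the linear model with constant $\bd$, and a deterministic controller
that learns about $\bd$ only through $k$ sensors $\mathbf h(\bd)$. There are two
errors $\bd^+,\bd^-\in\mathcal D$ and a bus $i$ with the following property. If
the controller respects the upper voltage limits under $\bd^+$, then under $\bd^-$
it keeps $v_{i,t}\le v_i^{\max}-2b_k$ at all times.
\end{theorem}
\begin{proof}
(i) We have $\hat\be_t=\bM((\be_t)_\cS+\mathbf n_t)$, so
$\|\hat\be_t-\be_{t+1}\|\le\Delta$ by Lemma~\ref{lem:est}. The claims follow from
\[
\mathcal U_{t+1}(\be_{t+1},2\Delta)\subseteq\mathcal U_{t+1}(\hat\be_t,\Delta)
\subseteq\mathcal U_{t+1}(\be_{t+1},0).
\]
(ii) Lemma~\ref{lem:bu} gives $\bd^\pm$ with equal readings and a bus with
$e_i(\bd^+)-e_i(\bd^-)\ge2b_k$. The controller makes the same decisions under both
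errors.
\end{proof}
\noindent In the linear model, the benchmark in (i) is the OPF with perfect
information and limits tightened by $2\Delta$. Part (ii) covers any $k$ fixed
linear sensors, because the effect of the set-points on their readings is known.

\section{Worst-Case Networks}\label{sec:worst}
We now describe the networks behind Theorem~\ref{thm:main}(ii). As in lower bounds
for graph spanners \cite{spanner}, they come from dense graphs without short
cycles. We use the following result of \cite{lu}. For each prime $p$ and odd
$n\ge3$, there is a bipartite graph of girth at least $n+5$ whose two parts are
copies of $\mathbb F_p^n$, in which every vertex has exactly one neighbor with
each prescribed first coordinate.

Let $J\ge2$ be an integer, let $p>J$, and take $n=4J+1$. Call the vertices of the
first part \emph{buses}. Following \cite{flsuw}, keep only the vertices of the
second part whose first coordinate lies in $\{1,\dots,J\}$, and call them
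\emph{groups}. Each group contains $p$ buses, namely its neighbors, and each bus
lies in $J$ groups. Take one or more disjoint copies of this graph. Join two buses
by a line of conductance $1/(Jp)$ if they share a group, and join each bus to the
substation by a line of conductance $1/J$. With all $w_i=1$ and $\omega_i=1$,
\begin{equation}\label{eq:worst}
\bA=(1+1/J)\mathbf I-\bm\Phi,
\end{equation}
where $\bm\Phi$ is the symmetric stochastic matrix that moves from a bus to a
random group containing it, and then to a random bus of that group.

One aggregate power meter per group determines every voltage to within $1$. In
contrast, unless more than a fraction $1/(2J)$ of all buses carry voltmeters, a
residual of height $J/8$ can pass undetected. Appendix~\ref{app:lower} proves both
statements and chooses $J$ and $p$.

\section{Conclusions}\label{sec:concl}
Under Assumption~\ref{ass:plant}, the worst-case price of sensing with $\lambda k$
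voltmeters instead of $k$ arbitrary fixed sensors is of exact order
$1+\ln k/\ln(\lambda\ln k)$, for $\lambda$ above an absolute constant. The size and
the topology of the network do not enter. This gives an information-theoretic
basis for the sparse voltage sensing used in joint OPF-SE architectures.

The result is a scaling law. Our constants are far too large to size a real
deployment, for which the linear programs of Remark~1 should be used to certify a
given placement. Three questions remain open: whether $\lambda_0$ can be taken
close to one, whether the loss is bounded on planar networks, and what happens
when $r/x$ mismatch or phase unbalance dominates the injection uncertainty.

\appendix
\subsection{Proof of Lemma \ref{lem:dom}}\label{app:dom}
\begin{proof}
The greedy loop below resembles the construction of channel codes in \cite{bf}.
The random selection in step 1) is a standard device, see \cite{bt}.

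For $\tau>0$, let $P:=(\mathbf I+\tau\bQ)^{-1}$. The matrix $\bQ$ has nonpositive
off-diagonal entries and nonnegative row sums. Hence $P\ge0$ and
$P\mathbf 1\le\mathbf 1$. Moreover,
\begin{equation}\label{eq:res}
\mathbf I-P=\tau P\bQ=\tau\bQ P .
\end{equation}
Start from the measure $\nu=0$ on $\cN$. While some $x$ satisfies
$\sum_z[P(x,z)-\nu(z)]_+>1/2$, replace $\nu$ by $\max\{\nu,P(x,\cdot)\}$. After
$n\ge1$ steps, $n/2<\nu(\cN)\le n$.

1) \emph{If the loop makes $n=16k$ steps, then $\tau\le16b_k$.} Let
$x_1,\dots,x_n$ be the chosen buses. Partition $\cN$ into sets $Z_1,\dots,Z_n$ by
assigning each $z$ to an index $i$ that maximizes $P(x_i,z)$. The matrix
$R_{ij}:=P(x_i,Z_j)$ has row sums at most one and trace $\nu(\cN)>n/2$. Form a
random index set $I$ by keeping each index independently with probability $1/2$,
and put $g_i:=R_{ii}-\sum_{j\in I\setminus\{i\}}R_{ij}$. Then
\[
\E\sum_{i\in I}\Big(g_i-\frac18\Big)
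\ge\frac12\sum_{i=1}^n\Big(\frac32R_{ii}-\frac12-\frac18\Big)>\frac n{16}=k .
\]
Each term $g_i-1/8$ is less than one. So some $I$ contains a set $I'$ of $k+1$
indices with $g_i>1/8$. For $\mathbf c\in\mathbb R^{I'}$, let
$\bv:=P\sum_{j\in I'}c_j\mathbf 1_{Z_j}$. Evaluating $\bv$ at $x_i$, where $|c_i|$
is largest, gives $\|\bv\|\ge\|\mathbf c\|/8$. By \eqref{eq:res},
$\|\bQ\bv\|\le2\|\mathbf c\|/\tau$. These vectors $\bv$ form a space of dimension
$k+1$, so $b_k\ge\tau/16$.

2) \emph{Construction.} Start from $\tau=1/\|\bQ\|\le b_k$, and double $\tau$ until
the loop stops in fewer than $16k$ steps. By 1), the final value satisfies
$\tau\le32b_k$. Put $P'(x,z):=\min\{P(x,z),\nu(z)\}$ and $P'':=P-P'$. The row sums
of $P''$ are at most $1/2$. Define $K:=(\mathbf I-P'')^{-1}P'$. Then
$0\le K(x,\cdot)\le2\nu$ and
\[
\mathbf I-K=(\mathbf I-P'')^{-1}(\mathbf I-P).
\]
Hence $K\mathbf 1\le\mathbf 1$, and $\|\bv-K\bv\|\le2\tau\|\bQ\bv\|$ by
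\eqref{eq:res}.

Make $K$ stochastic on $\cN_0$ by sending the missing mass of each row to the
absorbing state $0$. Since $v_0=0$, \eqref{eq:harm} holds. Let $\mu_0$ be $2\nu$
plus a unit mass at $0$. It dominates every row of $K$ and has mass at most $32k$.
Finally, $\mu:=\sum_{j\ge0}2^{-j}\mu_0K^j$ has mass at most $64k$, and
$\mu K=2(\mu-\mu_0)\le2\mu$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}
Let $\E$ denote expectation over the chain and $\zeta$, and let $\E_\cS$ denote
expectation over the sample. Put $\gamma:=1-1/J\ge1/2$. The chain never leaves the
support of $\rho$, so we restrict all sums to that support. We will use
\[
\E\sum_{n<\zeta}\mathbf 1\{X_n=y\}=J\rho(y),\qquad \E\zeta^2\le2J^2 .
\]
Let $f(y):=\rho(y)/\mu(y)\le1$, and call $\ell(y):=\lfloor\log_2f(y)\rfloor\le0$
the \emph{level} of $y$. Put $a':=a+\lceil a(H+1)/J\rceil$. For $n<\zeta$, let
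$R_n$ count the times $n'\in[n,\zeta)$ with $\ell(X_{n'})=\ell(X_n)$. Set
$\chi_n(y):=1$ if
\[
\ell(y)-\ell(X_n)\le a,
\]
or if
\[
\ell(y)-\ell(X_n)\le a'\quad\text{and}\quad R_n\le a,
\]
and set $\chi_n(y):=0$ otherwise. The variable $\chi_n(y)$ depends only on the path
from time $n$ on, and $\zeta$ is memoryless. Given $n<\zeta$ and the past up to
$X_n=z$, its mean is therefore a number $\bar\chi(y,z)$ that does not depend on
$n$. Put
\[
\beta(y):=\sum_zK(y,z)\big(1-\bar\chi(y,z)\big).
\]

1) \emph{Few steps are rejected.} Call a step $1\le n<\zeta$ rejected if
$\chi_n(X_{n-1})=0$. The expected number of rejected steps equals
$J\gamma\sum_y\rho(y)\beta(y)$. We claim that
\begin{equation}\label{eq:rej}
\gamma\sum_y\rho(y)\beta(y)\le7/a .
\end{equation}
Let $U:=\sum_{1\le n<\zeta}[\ell(X_n)-\ell(X_{n-1})]_+$ be the total ascent. Since
$[t]_+\le2^{t-1}$ for integers $t$, we have $[\ell(z)-\ell(y)]_+\le f(z)/f(y)$.
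Using $\mu K\le2\mu$,
\[
\E U\le J\sum_{y,z}\mu(y)K(y,z)f(z)\le2J .
\]
We count three kinds of steps, which together include all rejected steps.

First, the event $f(X_{\zeta-1})<2^{-H}$ has probability at most $\delta$. By
Cauchy--Schwarz, all steps made on this event contribute at most
$J\sqrt{2\delta}=J/a$ in expectation.

Second, outside this event, the total descent is at most $U+H+1$. The steps that
descend by more than $a'$ thus contribute at most $(2J+H+1)/a'\le3J/a$.

Third, consider the steps that descend by more than $a$ onto a level visited more
than $a$ times. There are at most $\zeta/a$ such levels. Mark the $a$
half-integers directly above each of them, so that at most $\zeta$ half-integers
are marked. Each step under consideration crosses at least $a$ marked
half-integers downward. Any half-integer is crossed downward at most once more
often than upward, and the total number of upward crossings is $U$. So there are
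at most $(\zeta+U)/a$ such steps, which contribute at most $3J/a$. This proves
\eqref{eq:rej}.

2) \emph{Path weights.} Let $\widehat K(z,y):=\gamma\rho(y)K(y,z)/\rho(z)$. Since
$\rho\ge\gamma\rho K$, we have $\sum_y\widehat K(z,y)\le1$. Since
$K(y,z)\le\mu(z)$, we have $\widehat K(z,y)\le\mu(y)2^{\ell(y)-\ell(z)+1}$. Define
\[
g_y:=\frac1J\sum_{n<\zeta}\widehat K(X_n,y)\chi_n(y).
\]
Then $\sum_yg_y\le\zeta/J$ and $\E g_y\le\rho(y)$. For any set $Z$, keeping only
the times with $X_n\in Z$ gives
\begin{align}
\E\big[g_y\mathbf 1\{T_Z<\zeta\}\big]
&\ge\sum_{z\in Z}\rho(z)\widehat K(z,y)\bar\chi(y,z)\nonumber\\
&\ge\gamma\rho(y)\big(K(y,Z)-\beta(y)\big).\label{eq:first}
\end{align}
At most $a$ times per level satisfy $R_n\le a$. Summing a geometric series over
the levels gives
\[
g_y\le\mu(y)\big(2^{a+1}\zeta+a2^{a'+2}\big)/J .
\]
Since $a'\le2a+1+aH/J$, the hypothesis on $\Lambda$ implies
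\begin{equation}\label{eq:second}
\E\sum_y\frac{g_y^2}{\mu(y)}\le2^{a+2}+\frac{a2^{a'+2}}J\le2^{-10}\Lambda .
\end{equation}

3) \emph{One test for all adjacent sets.} Define two functions of the sample:
\begin{align*}
Y&:=\sum_{y\in\cS}\frac{\gamma\rho(y)}{q_y}\Big(\frac14-\beta(y)\Big),\\
F&:=\E\Big|\sum_y\Big(\frac{\mathbf 1\{y\in\cS\}}{q_y}-1\Big)g_y\Big| .
\end{align*}
For every $Z$ adjacent to $\cS$, \eqref{eq:first} and Cauchy--Schwarz give
\begin{align*}
Y&\le\E\Big[\mathbf 1\{T_Z<\zeta\}\sum_{y\in\cS}\frac{g_y}{q_y}\Big]
\le F+\E\Big[\mathbf 1\{T_Z<\zeta\}\frac\zeta J\Big]\\
&\le F+\sqrt{2\Pr\{T_Z<\zeta\}} .
\end{align*}
So $\cS$ covers $(\pi,J)$ whenever $W:=Y-F\ge1/32$. By \eqref{eq:rej},
$\E_\cS Y\ge1/8-7/a\ge3/32$. By independence and \eqref{eq:second},
\[
\E_\cS F\le\Big(\E\sum_y\frac{1-q_y}{q_y}g_y^2\Big)^{1/2}\le\frac1{32}.
\]
Thus $\E_\cS W\ge1/16$.

4) \emph{Concentration.} Only the points with $q_y<1$ are random. Adding or
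removing such a point changes $W$ by at most
$c_y:=2\rho(y)/q_y\le2\alpha/\Lambda$. Also,
$\sum_yq_yc_y^2\le4\alpha/\Lambda$, where the sum runs over these points. Reveal
them one at a time. The increments of the Doob martingale of $W$ have the form
$(\mathbf 1\{y\in\cS\}-q_y)r_y$, where $r_y$ is predictable and $|r_y|\le c_y$.
Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\E_\cS\exp\big(-t(W-\E_\cS W)\big)\le\exp(4t^2\alpha/\Lambda)
\]
for $0\le t\le\Lambda/(2\alpha)$. With $t=\Lambda/(256\alpha)$, Markov's inequality
gives $\Pr\{W<1/32\}\le\exp(-2^{-14}\Lambda/\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hit}}\label{app:hit}
\begin{proof}
Put $m:=64k$ and $H:=\log_2(2m/\delta)$. We use four elementary facts.
\begin{itemize}
\item[(a)] With this $H$, the second condition in \eqref{eq:window} holds for every
$\rho$ whenever the reference measure has mass at most $2m$.
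\item[(b)] For $\pi=K(x,\cdot)$ and any horizon, the first condition holds with
$\alpha=1$, by \eqref{eq:dom}.
\item[(c)] The chain leaves any set $B$ with $\mu(B)\le1/2$ in mean time at most
$2$, because $K(x,B)\le1/2$ for all $x$.
\item[(d)] Suppose that the chain reaches a set $B$ from every state in mean time
at most $t$. Suppose also that from every state of $B$, a trial of mean duration at
most $t'$ visits $Z$ with probability at least $p$. Repeating the trials gives
$\max_x\E_xT_Z\le(t+t')/p$.
\end{itemize}
If $\cS$ covers $(K(x,\cdot),J)$, then running $\zeta$ steps from $x$ is such a
trial for every adjacent $Z$, with $t'=J$ and $p=2^{-11}$.

1) \emph{Large budgets.} Suppose that $\Lambda:=\lambda/256\ge4\Lambda_0^2\ln m$.
Put $J:=2+2aH/\log_2\Lambda$, which is $O(\Gamma(k,\lambda))$. Then
$2^{aH/J}\le\sqrt\Lambda\le\Lambda/(2\Lambda_0)$, so Lemma~\ref{lem:cover} applies.
For each $x$, a $\Lambda$-sample $\cS$ fails to cover $(K(x,\cdot),J)$ with
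probability at most $m^{-2}$. The failing points thus have expected $\mu$-mass at
most $1/m$. By Markov's inequality, with probability at least $1/2$ their mass is
at most $1/2$ and $|\cS|\le4\Lambda m=\lambda k$. In that event, (c) and (d) give
$\mathsf T(\cS)\le2^{11}(2+J)$.

For all smaller budgets, $\Gamma(k,\lambda)\ge c\ln m/\ln\ln m$. It therefore
remains to find $\cS$ with $|\cS|=O(m)$ and $\mathsf T(\cS)=O(\ln m/\ln\ln m)$.
The constant in the first bound determines $\lambda_0$.

2) \emph{Two horizons.} Put $\Lambda_1:=2\Lambda_0$ and
\[
J:=\frac{4aH}{\log_2H},\qquad H_0:=\log_2\frac{\ln m}\delta,\qquad J_0:=aH_0 .
\]
We have $2^{aH/J}=H^{1/4}\le J$ and $2^{aH_0/J_0}=2\le J_0$. So every intensity
$\Lambda\ge\Lambda_1$ meets the requirement of Lemma~\ref{lem:cover}, both for
$(H,J)$ and for $(H_0,J_0)$. Define
\[
\rho_x:=K(x,\cdot)G_{J_0},\qquad L_x:=\{y:\rho_x(y)<2^{-H_0}\mu(y)\}.
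\]
Call $x$ \emph{local} if $\rho_x(L_x)\le\delta$, and \emph{spread} otherwise.

3) \emph{Spread points.} For a spread $x$, let $\pi_x$ be $\rho_x$ conditioned on
$L_x$. Then $\pi_x\le\mu/\ln m$. The measure $\bar\mu:=\mu+\mu G_J$ has mass at
most $2m$, and it satisfies \eqref{eq:dom} because $G_J$ commutes with $K$.
Moreover, $\pi_xG_J\le\bar\mu/\ln m$. Apply Lemma~\ref{lem:cover} to $\bar\mu$ with
$\alpha=1/\ln m$. A $\Lambda_1$-sample from $\bar\mu$ fails to cover $(\pi_x,J)$
with probability at most $m^{-2}$. By Markov's inequality, we can fix a sample
$\cS_0$ with $|\cS_0|\le6\Lambda_1m$ for which the set $D_0$ of failing spread
points has $\mu(D_0)\le1/4$.

From a spread point $x\notin D_0$, use the following trial. Run a geometric number
of steps with mean $J_0$, so that the final state has law $\rho_x$. If this state
lies in $L_x$, it has conditional law $\pi_x$, and we continue with horizon $J$.
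The trial has mean duration at most $J_0+J$. It visits any given set adjacent to
$\cS_0$ with probability at least $2^{-11}\delta$.

4) \emph{Local points.} Let $D_1$ be the set of local points, and let
$\Lambda_{i+1}:=\Lambda_i^2$. Given $D_i$, put
\[
B_i:=D_0\cup D_i,\qquad B_i^+:=\{y:K(y,B_i)>3/4\}.
\]
Since $\mu K\le2\mu$, we have $\mu(B_i^+)\le3\mu(B_i)$. As long as
$\mu(D_i)>1/4$, perform round $i$ as follows. Draw a $\Lambda_i$-sample
$\widetilde\cS_i$ from $\mu$, and keep only $\cS_i:=\widetilde\cS_i\cap B_i^+$. Let
$D_{i+1}$ consist of the points $x\in D_i$ for which $\widetilde\cS_i$ does not
cover $(K(x,\cdot),J_0)$.

Note that $\mu(B_i)\le2\mu(D_i)$. By Lemma~\ref{lem:cover} with $(H_0,J_0)$ and
Markov's inequality, we can fix the sample so that
\begin{align*}
|\cS_i|&\le18\Lambda_i\mu(D_i),\\
\mu(D_{i+1})&\le3\exp(-2^{-14}\Lambda_i)\,\mu(D_i).
\end{align*}
As $\Lambda_i\ge\Lambda_1$, this gives
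$\Lambda_{i+1}\mu(D_{i+1})\le\Lambda_i\mu(D_i)/2$. Hence
$\sum_{i\ge1}|\cS_i|\le36\Lambda_1m$. A round with $\Lambda_i\ge2^{15}\ln m$ leaves
mass at most $3/m$ and is the last one. The number $r\ge0$ of rounds therefore
satisfies $2^r=O(\ln\ln m)$. At the end, $\mu(B_{r+1})\le1/2$.

5) \emph{Combining the rounds.} Let $\cS:=\cS_0\cup\dots\cup\cS_r$, so that
$|\cS|\le42\Lambda_1m$. Let $Z$ be adjacent to $\cS$, and let $t_i$ be the largest
mean hitting time of $Z\cup B_i^c$. By (c), $t_{r+1}\le2$.

For $1\le i\le r$, the set $Z\cup B_i^c$ is adjacent to the whole sample
$\widetilde\cS_i$. Indeed, a point of $\widetilde\cS_i$ either lies in
$\cS_i\subseteq\cS$, or lies outside $B_i^+$ and has $K(\cdot,B_i^c)\ge1/4$. Every
point of $Z\cup B_{i+1}^c$ lies in $Z\cup B_i^c$ or in $D_i\setminus D_{i+1}$. So
(d) gives $t_i\le2^{11}(t_{i+1}+J_0)$, and therefore
\[
t_1\le2^{11r}(2+2J_0)=O\big((\ln\ln m)^{12}\big).
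\]
Finally, $B_1^c$ consists of the spread points outside $D_0$. By 3) and (d),
\[
\max_x\E_xT_Z\le\frac{2^{11}}\delta(t_1+J_0+J)
=O\Big(\frac{\ln m}{\ln\ln m}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:lower}
\begin{proof}
We may assume $\lambda_0\ge3$, so that $\ln(\lambda\ln k)\ge1$. Let $J\ge0$ be the
largest integer with $(8\lambda J^2)^{4J+1}\le k$. Then
\begin{equation}\label{eq:J}
\Gamma(k,\lambda)\le26(J+1).
\end{equation}
This is clear if $J+1\ge\ln k$. Otherwise, the maximality of $J$ gives
\[
\ln k<(4J+5)\ln\big(8\lambda(J+1)^2\big)\le25(J+1)\ln(\lambda\ln k).
\]
The networks below have $N>k$, so $\Ea_k>0$ by Lemma~\ref{lem:bu}.

If $J\le1$, take a star with $N>\lambda k$ unit lines, so that $\bA=\mathbf I$.
Then $\Ea_k\le1\le\Ev_{\lambda k}$, which suffices by \eqref{eq:J}.

Now let $J\ge2$. By Bertrand's postulate, there is a prime
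$p\in[4\lambda J^2,8\lambda J^2]$. One copy of the graph in
Section~\ref{sec:worst} has $Jp^{4J}\le k$ groups. Take as many copies as possible
with at most $k$ groups in total. There are then at least $k/2$ groups, so
\[
N\ge\frac{kp}{2J}\ge2J\lambda k .
\]

1) \emph{Aggregate meters.} Measure the sum of $\mathrm{Re}\,d_i$ over each group.
These readings determine $\bm\Phi\,\mathrm{Re}\,\bd$. Since $\bA$ commutes with
$\bm\Phi$, \eqref{eq:worst} gives
\[
(1+1/J)\be=\mathrm{Re}\,\bd+\bA^{-1}\bm\Phi\,\mathrm{Re}\,\bd .
\]
The last term is known and $\|\mathrm{Re}\,\bd\|\le1$. Hence $\Ea_k\le1$.

2) \emph{Voltmeters.} Fix $\cS$ with $|\cS|\le\lambda k$, and fix a root bus $o$.
The \emph{depth} of a bus is half its distance from $o$ in the bipartite graph,
and is infinite in the other copies. The girth exceeds $4J+4$, so the ball of
radius $2J+2$ around $o$ is a tree. The \emph{children} of a bus $x$ of depth at
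most $J$ are the buses of the next depth that share a group with $x$. The row
$\bm\Phi(x,\cdot)$ gives them equal weights, with total at least
$(1-1/J)(1-1/p)\ge1-2/J$.

Call $x$ \emph{live} if its depth is less than $J$ and the path from $o$ to $x$,
including both ends, avoids $\cS$. Define $\mathbf f$ from the leaves upward. Set
$f_x:=0$ if $x$ is not live, and $f_x:=1+\bar f_x$ if it is, where $\bar f_x$ is
the mean of $\mathbf f$ over the children of $x$. Then $0\le f_x\le J$ and
$\mathbf f_\cS=0$.

Let $x$ have depth at most $J$. If $x$ is not live, neither are its children. So
in all cases $|f_x-\bar f_x|\le1$, and also
$|(\bm\Phi\mathbf f)_x-\bar f_x|\le(2/J)J=2$. At greater depth,
$f_x=(\bm\Phi\mathbf f)_x=0$. By \eqref{eq:worst}, $\|\bA\mathbf f\|\le4$.

The value $f_o$ is the expected number of live buses among $Y_0=o,Y_1,\dots,Y_{J-1}$,
where each $Y_{j+1}$ is a uniformly random child of $Y_j$. The bus $Y_j$ is uniform
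among the buses at distance $2j$ from $o$, and their number does not depend on $o$.
If $o$ is chosen uniformly, the symmetry of distance makes every $Y_j$ uniform on
$\cN$. A union bound then shows that some root satisfies
\[
f_o\ge J\big(1-J|\cS|/N\big)\ge J/2 .
\]
The two errors $\bd=\pm\bA\mathbf f/4$ lie in $\mathcal D$. Their residuals
$\pm\mathbf f/4$ vanish on $\cS$ and differ by at least $J/4$ at $o$. Hence
$\Ev_{\lambda k}\ge J/8\ge(J+1)/12$. Together with 1) and \eqref{eq:J}, this proves
the claim with $c=1/312$.
\end{proof}

\end{document}
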